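\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}

\title{Short Proofs for Reward-Agnostic and Reward-Free Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit exploration without rewards in episodic tabular Markov decision processes (MDPs).
\citet{RC} proved that $\widetilde O(|S||A|H^3/\epsilon^2+|S|^2|A|H^4/\epsilon)$ episodes suffice to find an $\epsilon$-optimal policy for each reward in a class of polynomial size.
We give a short, self-contained proof of this bound, which also reduces its second term by a factor of $H^2$.
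Our learner adds fictitious transitions into a sink state to its empirical counts.
It explores by maximizing the probability of reaching the sink, and it plans by ordinary backward induction in the same model.
A single change-of-measure inequality, obtained from the chain rule for relative entropy, drives the analysis of both steps.
Finally, the same tools give a direct proof of the $\Omega(|S|^2|A|H^3/\epsilon^2)$ reward-free lower bound of Ridel and Cohen.
\end{abstract}

\section{Introduction}

A reinforcement learning agent may have to collect its data before anyone tells it what to optimize.
The data must then be good enough for every task that might be posed later.
How many episodes this takes depends on how many tasks are possible, and two versions of the question have been studied.
Throughout, $S$ and $A$ are the state and action spaces, $H$ is the horizon and $\epsilon$ is the target accuracy.

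\paragraph{Reward-free exploration (RFE).}
Here every bounded reward is possible \citep{Jin}.
\citet{Menard} showed that $\widetilde O(|S|^2|A|H^3/\epsilon^2)$ episodes suffice.
\citet{RC} gave a matching lower bound for time-inhomogeneous MDPs, by a reduction to the time-homogeneous lower bound of \citet{Jin}.

\paragraph{Reward-agnostic exploration (RAE).}
Here the reward belongs to a fixed class of size $M=\mathrm{poly}(|S|,|A|,H)$ \citep{ZMS}.
\citet{LYCF} obtained the optimal leading term $\widetilde O(|S||A|H^3/\epsilon^2)$.
The main theorem of \citet{RC} keeps this term and brings the lower-order term down to $\widetilde O(|S|^2|A|H^4/\epsilon)$.
Their proof builds an exploration policy by mirror descent over occupancy measures, for which it needs a first-order regret bound under unknown transitions.
It then treats rarely visited states separately, draws a second data set, decouples it by the subsampling method of \citet{LSCCW}, and plans with Bernstein penalties.

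More recently, \citet{CZ} removed the lower-order term, at the price of further logarithms, for a learner that uses the $M$ rewards while exploring.
Their proof combines the regret analysis of \citet{ZCLD} with replayed episodes and multiplicative weights over the rewards.
Table~\ref{tab} lists these bounds.

\paragraph{Fictitious transitions and trajectory divergences.}
Our proof joins two existing ideas.
The first is to drive exploration by fictitious transitions to an absorbing state.
This is the optimistic initial model of \citet{SL}, a descendant of R-max \citep{BT}.
The second is to measure model error on whole trajectories.
\citet{Menard} explain their $1/n$ bonuses through the chain rule for relative entropy, although their proof proceeds by Bernstein inequalities and clipped recursions.
Our exploration rule is a close relative of theirs.
For low-rank MDPs with known rewards, \citet[Lemma~6]{HC} bound the Hellinger distance between trajectory laws by the probability that a trajectory receives a random ``uncertainty mark.''
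That is the closest precedent we know for our Lemma~\ref{lem:cm}.

\paragraph{Additional related work.}
\citet{CZ} also shrink empirical transitions, by a factor $n/(n+1)$, when evaluating policies.
Multiplicative changes of measure between trajectory laws appear in \citet{FKQR}.
The telescoping squares in Lemma~\ref{lem:step} are a form of the total-variance argument of \citet{AMK}.

\begin{table}[t]
\centering\small
\caption{Numbers of episodes, up to constants and logarithms. The starred algorithm uses the reward functions during exploration.}
\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Paper & Upper bound\\
\midrule
Reward-free & \citet{Menard} & $|S|^2|A|H^3/\epsilon^2$\\
 & \citet{RC} & $|S|^2|A|H^3/\epsilon^2+|S|^2|A|H^4/\epsilon$\\
 & This paper & $|S|^2|A|H^3/\epsilon^2$\\
\midrule
Reward-agnostic & \citet{LYCF} & $|S||A|H^3/\epsilon^2+|S|^4|A|^4H^6/\epsilon$\\
 & \citet{RC} & $|S||A|H^3/\epsilon^2+|S|^2|A|H^4/\epsilon$\\
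 & \citet{CZ}$^*$ & $|S||A|H^3/\epsilon^2$\\
 & This paper & $|S||A|H^3/\epsilon^2+|S|^2|A|H^2/\epsilon$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contributions.}
First, we give a \textbf{short proof of the upper bound} of \citet{RC}, using a simpler algorithm.
It has one sampling phase and one estimated model, and it requires no regret bound, subsampling, variance estimate or case distinction between rare and frequent states.
Two observations make this possible.
Fictitious counts make the trajectory divergence at most a multiple of the probability of reaching the sink.
Moreover, a divergence of order $\epsilon/H$ already suffices for planning, provided one changes measure on the sum of optimality gaps instead of on the return.

Second, we give a \textbf{direct proof of their lower bound} (Section~\ref{sec:lower}).
It is independent of the upper bound and invokes no earlier lower bound.

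\paragraph{Our focus.}
We aim for brevity and do not optimize constants.
The only results used without proof are textbook ones: backward induction, the chain rule for relative entropy \citep{CT}, and the inequalities of Markov, Jensen and Hoeffding.

\section{Preliminaries}

An MDP has finite state and action spaces $S,A$ and horizon $H$.
There are $d=|S||A|H$ triples $x=(s,a,h)$.
Each has a next-state distribution $P_x$ and a reward $r(x)\in[0,1]$.
Along a trajectory we write $x_h=(s_h,a_h,h)$.
For a family $F=(F_h)$ of functions of the state and $x=(s,a,h)$, put $P_xF=\sum_{s'}P_x(s')F_{h+1}(s')$.

We assume that the initial state $s_1$ is fixed.
An unknown initial distribution is handled by prepending a step with zero reward whose transitions all equal that distribution, which replaces $H$ by $H+1$.
The transitions at step $H$ affect no return, so for the upper bounds we take them to be deterministic.

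Let $J(\pi)$ be the expected return of a Markov policy $\pi$.
The optimal value function satisfies $V^\star_{H+1}=0$ and $V_h^\star(s)=\max_a\{r(s,a,h)+P_{(s,a,h)}V^\star\}\in[0,H]$.
Let $\pi^\star$ choose a maximizing action at every state and step, and let $J^\star=J(\pi^\star)=V_1^\star(s_1)$.

We also use kernels that can lead to an extra state $\dagger$, the \emph{sink}.
A trajectory ends when it enters the sink or completes step $H$, and $\sum_h$ runs over the steps at which it takes an action.
We set $V_h^\star(\dagger)=0$.
Under any such kernel $P'$ and any policy, the tower rule gives
\begin{equation}\label{eq:tel}
\E\sum_h\big(P'_{x_h}F-F_h(s_h)\big)=\E[F_{\rm end}]-F_1(s_1),
\end{equation}
where $F_{\rm end}$ is the value of $F$ at the last state of the trajectory.

\paragraph{Exponential moments.}
Since $e^z\le1+z+z^2$ for $z\le1$, every bounded random variable $Z\le 1$ satisfies
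\begin{equation}\label{eq:mgf}
\ln\E e^Z\le\E[Z+Z^2].
\end{equation}
We record two standard facts. The second is the Donsker--Varadhan inequality.

\begin{lemma}\label{lem:tail}
Let $Z_1,\dots,Z_n\le1$ be bounded and adapted to a filtration, and let $\E_{i-1}$ denote expectation given the past. With probability at least $1-e^{-L}$, we have $\sum_iZ_i\le\sum_i\E_{i-1}[Z_i+Z_i^2]+L$.
\end{lemma}
\begin{proof}
By \eqref{eq:mgf}, $\exp\sum_i(Z_i-\E_{i-1}[Z_i+Z_i^2])$ has mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:dv}
For probability measures $\mu,\nu$ and bounded $f$, we have $\E_\mu f\le\ln\E_\nu e^f+\KL(\mu\|\nu)$.
\end{lemma}
\begin{proof}
If the divergence is finite, Jensen's inequality gives $\E_\mu\ln\big(e^f/\frac{d\mu}{d\nu}\big)\le\ln\E_\nu e^f$.
\end{proof}

\section{Problem Formulation and Main Results}

The learner does not know $P$.
It plays $K$ episodes, observing states and actions only.
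It is then shown a reward $r$ and, with no further interaction, outputs a policy $\hat\pi$.
The policy is \emph{$\epsilon$-optimal} if $J^\star-J(\hat\pi)\le\epsilon$.
In RAE the learner \emph{succeeds} if its output is $\epsilon$-optimal for every $r$ in a class $\mathcal R$ of size $M$, fixed before exploration.
In RFE it succeeds if this holds for all rewards, and we put $M=1$ in the formulas below.
Every policy is $H$-optimal, so we assume $\epsilon<H$.

\subsection{Main results}

\begin{proposition}\label{prop:upper}
Let $\epsilon\in(0,H)$, $\delta\in(0,1)$ and $\ell=\ln\frac{2|S||A|H^2M}{\delta\epsilon}$.
With probability at least $1-\delta$, Algorithm~\ref{alg} succeeds in RAE using
\[
K=O\bigg(\frac{|S||A|H^3\ell^2}{\epsilon^2}+\frac{|S|^2|A|H^2\ell^2}{\epsilon}\bigg)
\]
episodes. The same holds in RFE with $K=O(|S|^2|A|H^3\ell^2/\epsilon^2)$.
\end{proposition}

The proof is given in Sections~\ref{sec:explore} and~\ref{sec:plan}.
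For comparison, \citet[Proposition~3.1]{RC} take $M=\mathrm{poly}(|S|,|A|,H)$ and prove, for their algorithm, the bound
\[
O\bigg(\frac{|S||A|H^3\ell_0^3}{\epsilon^2}+\frac{|S|^2|A|H^4\ell_0^3}{\epsilon}\bigg),
\qquad \ell_0=\ln\frac{|S||A|H}{\delta\epsilon}.
\]
Our bound implies this one for every $\epsilon$, logarithms included.
Indeed, we may assume $|A|\ge2$, so that $\ell_0\ge\ln2$ and $\ell=O(\ell_0+\ln H)$.
If $\epsilon\le1$, then $\ell=O(\ell_0)$.
If $\epsilon>1$, then $\ell^2=O(H\ell_0^2)$, and both of our terms are $O(|S|^2|A|H^4\ell_0^2/\epsilon)$.

Our second result contains Proposition~3.2 of \citet{RC}, and does not need their assumption that $|S|$ is at least of order $\log|A|$.

\begin{proposition}\label{prop:lower}
Let $|A|\ge2$, $|S|\ge32$, $H\ge4\log_2|S|$ and $0<\epsilon\le1/3$.
If an RFE algorithm succeeds with probability at least $1/2$ on every MDP of these dimensions, then on some such MDP its expected number of episodes is $\Omega(|S|^2|A|H^3/\epsilon^2)$.
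\end{proposition}

\subsection{Algorithm overview}

The parameters are
\begin{equation}\label{eq:par}
\theta=\frac{\epsilon}{26H},\qquad
L=6\ln\frac{dM}{\delta\theta},\qquad
c=\begin{cases}L\max\{2|S|,1/\theta\}&\text{(RAE)},\\ L|S|/\theta&\text{(RFE)},\end{cases}\qquad
K=\Big\lceil\frac{16cdL}{\theta}\Big\rceil .
\end{equation}
Thus $K$ has the order stated in Proposition~\ref{prop:upper}.
Let $N(x,s')$ count the observed transitions from $x$ to $s'$, and let $N(x)=\sum_{s'}N(x,s')$.
The learner's model gives each triple an additional count of $c$ on the sink:
\begin{equation}\label{eq:model}
\hat P_x(s')=\frac{N(x,s')}{c+N(x)}\quad(s'\in S),\qquad
\hat P_x(\dagger)=b(x):=\frac{c}{c+N(x)}.
\end{equation}
Write $\hE^\pi$ and $\hat J(\pi)$ for expectations and expected returns in this model.
The probability that $\pi$ reaches the sink is
\[
p(\pi)=\hE^\pi\sum_hb(x_h).
\]
A subscript $k$ refers to the counts at the start of episode $k$.

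\begin{algorithm}[ht]
\caption{\textsc{Seek the Sink}}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,K$}
\STATE form the model \eqref{eq:model} from the first $k-1$ episodes.
\STATE play, in the true MDP, a policy $\pi_k$ that maximizes $p_k(\pi)$.
\ENDFOR
\STATE keep the model of an episode $k$ for which $p_k(\pi_k)$ is smallest.
\STATE observe $r$ and \textbf{return} a policy $\hat\pi$ that maximizes $\hat J(\pi)$ in that model.
\end{algorithmic}
\end{algorithm}

Each maximization is one backward induction, with reward $b$ or $r$.
It takes $O(|S|^2|A|H)$ operations and gives a deterministic Markov policy.
Exploration depends on $\mathcal R$ only through $M$.

\subsection{Main idea: a change-of-measure perspective}

We compare $\hat P$ with the kernel
\[
\tilde P_x(s')=(1-b(x))P_x(s')\quad(s'\in S),\qquad \tilde P_x(\dagger)=b(x),
\]
and write $\tE^\pi$ and $\tilde J(\pi)$ accordingly.
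A trajectory of $\tilde P$ is a true trajectory that is cut off after each step $h$ with probability $b(x_h)$.
In particular $\tilde J(\pi)\le J(\pi)$.

The two kernels give the sink the same mass.
Hence, with $\bar P_x=N(x,\cdot)/N(x)$,
\begin{equation}\label{eq:kl}
\KL(\hat P_x\|\tilde P_x)=\frac{N(x)}{c+N(x)}\KL(\bar P_x\|P_x)
=\frac{N(x)\KL(\bar P_x\|P_x)}{c}\;b(x),
\end{equation}
where all three expressions are $0$ if $N(x)=0$.
With high probability the last fraction is at most
\[
\kappa:=|S|L/c\le1/2 .
\]
Summing along a trajectory then bounds the divergence between the two trajectory laws by $\kappa\,p(\pi)$.
So the learner controls the divergence by making $p$ small.

Exploration will achieve $p(\pi)\le\theta$ for all $\pi$.
In RAE the resulting bound on the divergence can be of order $\epsilon/H$, whereas comparing returns to within $\epsilon$ would call for order $(\epsilon/H)^2$.
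The weaker bound does, however, allow us to compare nonnegative quantities of scale $H$ up to a factor of $2$ and an additive $O(\epsilon)$.
The sum of optimality gaps along a trajectory is such a quantity.
This is how a factor $|S|$ is saved in the leading term.

\section{Exploration}\label{sec:explore}

\begin{theorem}\label{thm:explore}
With probability at least $1-\delta/2$, the model kept by Algorithm~\ref{alg} has the following two properties for every policy $\pi$. First, $p(\pi)\le\theta$. Second, every function $f\le1$ of the trajectory satisfies
\begin{equation}\label{eq:cm}
\hE^\pi f\le\tE^\pi[f+f^2]+\kappa\,p(\pi).
\end{equation}
\end{theorem}

\paragraph{Analysis.}
We use two lemmas, proved in Appendix~\ref{app:explore}.
Let $q_k$ be the probability that $\pi_k$ reaches the sink under $\tilde P$, formed with the counts at the start of episode $k$.

\begin{lemma}[Change of measure]\label{lem:cm}
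With probability at least $1-\delta/4$, inequality \eqref{eq:cm} holds for the models of all $K$ episodes, all $\pi$ and all $f\le1$.
\end{lemma}

\begin{lemma}[Cumulative sink probability]\label{lem:sum}
With probability at least $1-\delta/4$, we have $\sum_kq_k\le4cdL$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:explore}]
Suppose both conclusions hold.
Apply \eqref{eq:cm} in episode $k$ to $\pi_k$, with $f$ the indicator of reaching the sink.
This gives $p_k(\pi_k)\le2q_k+p_k(\pi_k)/2$, so $p_k(\pi_k)\le4q_k$.
Therefore $\sum_kp_k(\pi_k)\le16cdL\le K\theta$.
The smallest term is at most $\theta$, and $\pi_k$ maximizes $p_k$.
\end{proof}

\section{Policy Estimation}\label{sec:plan}

The next two theorems complete the proof of Proposition~\ref{prop:upper}.

\begin{theorem}[Reward-agnostic case]\label{thm:rae}
With the RAE parameters and probability at least $1-\delta$, the policy $\hat\pi$ is $\epsilon$-optimal for every $r\in\mathcal R$.
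\end{theorem}

\begin{theorem}[Reward-free case]\label{thm:rfe}
With the RFE parameters and probability at least $1-\delta$, the policy $\hat\pi$ is $\epsilon$-optimal for every reward.
\end{theorem}

Theorem~\ref{thm:rae} needs concentration for just one function per reward, namely $V^\star$, which does not depend on the data.
We normalize it as $U_h=1-V_h^\star/H\in[0,1]$, so that $U_h(\dagger)=1$.
The following lemma is proved in Appendix~\ref{app:plan}.

\begin{lemma}[One-step error]\label{lem:step}
With probability at least $1-\delta/2$, for the models of all $K$ episodes, all $r\in\mathcal R$ and all $x=(s,a,h)$,
\[
\big|(\hat P_x-\tilde P_x)U\big|\le4\theta\big(\hat P_x(U^2)-U_h(s)^2\big)+b(x).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rae}]
Suppose the conclusions of Theorem~\ref{thm:explore} and Lemma~\ref{lem:step} hold, and fix $r\in\mathcal R$.
In the kept model, define the gap of $x=(s,a,h)$ and the total gap of a trajectory by
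\[
g(x)=V_h^\star(s)-r(x)-\tilde P_xV^\star,\qquad G=\sum_hg(x_h).
\]
We have $g\ge0$, because $\tilde P_xV^\star\le P_xV^\star$.
By \eqref{eq:tel} with $F=V^\star$, every policy satisfies
\begin{equation}\label{eq:gap}
\tE^\pi G=J^\star-\tilde J(\pi),\qquad
\hE^\pi G=J^\star-\hat J(\pi)+\hE^\pi\sum_h(\hat P_{x_h}-\tilde P_{x_h})V^\star .
\end{equation}

\emph{Step 1: the total gap of $\hat\pi$ is small under $\hat P$.}
Sum Lemma~\ref{lem:step} along the trajectory and apply \eqref{eq:tel} with $F=U^2$.
This shows that the last term in \eqref{eq:gap} has absolute value at most $H(4\theta+p(\pi))\le5\theta H$.
On the actions of $\pi^\star$ we have $g(x)=b(x)P_xV^\star\le Hb(x)$, so $\hE^{\pi^\star}G\le Hp(\pi^\star)\le\theta H$.
Since $\hat J(\hat\pi)\ge\hat J(\pi^\star)$, it follows that
\[
\hE^{\hat\pi}G\le\hE^{\pi^\star}G+10\theta H\le11\theta H .
\]

\emph{Step 2: change of measure.}
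Under $\tilde P$, condition on $x_1,\dots,x_h$ and telescope from step $h$.
The conditional mean of $\sum_{j\ge h}g(x_j)$ is $V_h^\star(s_h)$ minus the expected remaining reward, so it is at most $H$.
As $G^2\le2\sum_hg(x_h)\sum_{j\ge h}g(x_j)$, we get $\tE^{\hat\pi}G^2\le2H\,\tE^{\hat\pi}G$.
Now \eqref{eq:cm} with $f=-G/(4H)$ gives
\[
-\frac{\hE^{\hat\pi}G}{4H}\le-\frac{\tE^{\hat\pi}G}{4H}+\frac{\tE^{\hat\pi}G}{8H}+\frac\theta2 .
\]
Rearranging, and using $\tilde J\le J$ and \eqref{eq:gap},
\[
J^\star-J(\hat\pi)\le\tE^{\hat\pi}G\le2\,\hE^{\hat\pi}G+4\theta H\le26\theta H=\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rfe}]
Suppose the conclusion of Theorem~\ref{thm:explore} holds. Here $\kappa=\theta$.
For any $[0,1]$-valued function $\phi$ of the trajectory, \eqref{eq:cm} with $f=\pm\theta\phi$ gives $|\hE^\pi\phi-\tE^\pi\phi|\le2\theta$.
Hence $|\hat J(\pi)-\tilde J(\pi)|\le2\theta H$ for every reward and policy, and under $\tilde P$ every policy reaches the sink with probability at most $3\theta$. Therefore
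\[
J^\star\le\tilde J(\pi^\star)+3\theta H\le\hat J(\pi^\star)+5\theta H
\le\hat J(\hat\pi)+5\theta H\le J(\hat\pi)+7\theta H\le J(\hat\pi)+\epsilon.\qedhere
\]
\end{proof}

\section{Lower bound for reward-free exploration}\label{sec:lower}

Our hard instances are essentially those of \citet{RC}.
They combine the tree and nearly uniform transitions of \citet{Jin} with a waiting state, as in \citet{DMKV}.
We perturb the transitions in pairs, following \citet{Pan}.
What changes is the choice of rewards, which lets us treat all unknown transitions in one Fano-type argument.

Let $n$ be the largest power of two with $4n\le|S|$.
The states are an initial waiting state, a complete binary tree with $n$ leaves, and $2n$ absorbing states $(j,\pm)$, $j\in[n]$.
Any remaining states are unreachable.
In the waiting state, action $1$ stays and all other actions move to the root.
At an internal node, action $1$ moves left and all others move right.

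Call $x=(s,a,h)$ an \emph{arm} if $s$ is a leaf, $a\ne1$ and $2+\log_2n\le h\le H/2$.
For each arm, some policy reaches it with certainty.
Since $2+\log_2n\le H/4$, the number $m$ of arms is at least $n|A|H/8$. Thus
\[
D:=mn\ge|S|^2|A|H/512\ge80 .
\]
An instance $v\in\{-1,1\}^D$ assigns a vector $v_x\in\{-1,1\}^n$ to each arm.
Put $v_x=0$ for the other triples at leaves.
With $T=\lceil H/2\rceil\ge10$ and $\gamma=24\epsilon/T<1$, the transitions from the leaves are
\[
P^v_x(j,\pm)=\frac{1\pm\gamma v_{x,j}}{2n}.
\]

\begin{lemma}[Separation]\label{lem:sep}
If $v$ and $v'$ differ in at least $D/4$ coordinates, then there is a reward for which no policy is $\epsilon$-optimal in both $P^v$ and $P^{v'}$.
\end{lemma}

A successful learner therefore locates $v$ to within distance $D/4$.
This takes information of order $D$, and an episode supplies at most $\gamma^2$.
Appendix~\ref{app:lower} proves the lemma and the proposition.

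\section{Conclusion}

Fictitious counts on a sink turn both exploration and planning into backward induction in one model, and reduce their analysis to inequality \eqref{eq:cm}.
The resulting reward-agnostic bound is dominated by its leading term for $\epsilon\le H/|S|$, compared with $\epsilon\le1/(|S|H)$ in \citet{RC}.
For larger $\epsilon$ the bound of \citet{CZ} is better, up to logarithms.
We do not know whether their rate admits a comparably short proof.

\appendix

\section{Omitted details for Section~\ref{sec:explore}}\label{app:explore}

For each triple $x$, draw an i.i.d.\ sequence from $P_x$ in advance, and let the $i$-th visit to $x$ use the $i$-th draw.
This leaves the law of the interaction unchanged.
Each model formed by the algorithm uses the first $N(x)<K$ draws at $x$.

Our union bounds rely on
\begin{equation}\label{eq:L}
dMKe^{-L}\le\delta/4 .
\end{equation}
To check this, put $y=dM/(\delta\theta)\ge26$.
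Since $c\le L|S|/\theta$ and $L^2\le36y$, we have $K\le17y^2L^2\le612y^3$.
Hence $4dMK/\delta\le yK\le612y^4\le y^6=e^L$.

\begin{proof}[Proof of Lemma~\ref{lem:cm}]
We use the method of types \citep[Chapter~11]{CT}.
Let $\nu$ be a possible empirical distribution of $n$ draws.
Any sequence with empirical distribution $\nu$ is $e^{-n\KL(\nu\|P_x)}$ times as likely under $P_x$ as under $\nu$.
So the first $n$ draws at $x$ have empirical distribution $\nu$ with probability at most $e^{-n\KL(\nu\|P_x)}$.

A pair $(n,\nu)$ with $1\le n<K$ is determined by its vector of counts, so there are at most $K^{|S|}$ such pairs.
Thus, except with probability $d(Ke^{-L})^{|S|}\le\delta/4$, we have $N(x)\KL(\bar P_x\|P_x)\le|S|L$ for all triples and episodes.
On this event, the chain rule and \eqref{eq:kl} show that the relative entropy of the trajectory law of $\pi$ under $\hat P$, with respect to its law under $\tilde P$, is
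\[
\hE^\pi\sum_h\KL(\hat P_{x_h}\|\tilde P_{x_h})\le\kappa\,\hE^\pi\sum_hb(x_h)=\kappa\,p(\pi).
\]
Lemma~\ref{lem:dv} and \eqref{eq:mgf} now give \eqref{eq:cm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $x_1^k,\dots,x_H^k$ be the triples visited in episode $k$, and put
\[
X_k=1-\prod_{h=1}^H\big(1-b_k(x_h^k)\big)\in[0,1].
\]
By the definition of $\tilde P$, the mean of $X_k$ given the earlier episodes is $q_k$.
For $Z_k=-X_k/2$ we have $\E_{k-1}[Z_k+Z_k^2]\le-q_k/4$.
Lemma~\ref{lem:tail} therefore gives $\sum_kq_k\le2\sum_kX_k+4L$, except with probability $e^{-L}\le\delta/4$.
An episode visits each triple at most once, and $c\ge2$, so
\[
\sum_kX_k\le\sum_{k,h}b_k(x_h^k)\le d\sum_{n=0}^{K-1}\frac{c}{c+n}\le cd\ln(K+1)\le cdL .
\]
Finally, $2cdL+4L\le4cdL$.
\end{proof}

\section{Omitted details for Section~\ref{sec:plan}}\label{app:plan}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
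Fix $r\in\mathcal R$, a triple $x=(s,a,h)$ and a sign.
Let $Y_i$ be the value of $U_{h+1}$ at the $i$-th draw for $x$, and let $u=\E Y_i=P_xU$.
Since $V_h^\star(s)\ge P_xV^\star$, we have $0\le U_h(s)\le u\le1$. Put
\[
Z_i=\pm\theta(Y_i-u)-4\theta^2(Y_i^2-u^2).
\]
Then $\E Z_i=-4\theta^2\operatorname{Var}(Y_i)$ and $|Z_i|\le(\theta+8\theta^2)|Y_i-u|\le2\theta|Y_i-u|\le1$.
Hence $\E[Z_i+Z_i^2]\le0$.
By Lemma~\ref{lem:tail} and \eqref{eq:L}, except with probability $2dMKe^{-L}\le\delta/2$, we have $\sum_{i\le n}Z_i\le L$ for all rewards in $\mathcal R$, all triples, both signs and all $n<K$.

Take $n=N(x)$ and divide by $\theta(c+n)$. This gives
\[
\big|(\hat P_x-\tilde P_x)U\big|=\frac{\big|\sum_{i\le n}(Y_i-u)\big|}{c+n}
\le4\theta\,\frac{\sum_{i\le n}(Y_i^2-u^2)}{c+n}+\frac{L/\theta}{c+n}.
\]
The last term is at most $b(x)$, because $c\ge L/\theta$.
For the other term, $U_{h+1}(\dagger)=1$ gives
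\[
\frac{\sum_{i\le n}(Y_i^2-u^2)}{c+n}=\hat P_x(U^2)-u^2-b(x)(1-u^2)\le\hat P_x(U^2)-U_h(s)^2.\qedhere
\]
\end{proof}

\section{Reward-free exploration lower bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
There is an arm $x=(s,a,h)$ at which $v_x$ and $v'_x$ differ in at least $n/4$ coordinates.
Let $w$ be the positive multiple of $v_x-v_x'$ with $\|w\|_1=n/4$.
Then $w\in[-1,1]^n$ and $\langle v_x,w\rangle=-\langle v'_x,w\rangle=n/4$.

Define a reward as follows.
At steps up to $H/2$, pay $1$ at $x$ and at $x_0=(s,1,h)$, and $0$ elsewhere.
At each of the last $T$ steps, pay $(1\pm w_j)/2$ in state $(j,\pm)$ and $1/2$ in every other state.

A trajectory uses at most one triple $z$ at a leaf.
Given $z$, its expected return in $P^v$ is
\[
\frac T2+\mathbf 1\{z\in\{x,x_0\}\}+\frac{12\epsilon}{n}\langle v_z,w\rangle,
\]
and likewise in $P^{v'}$. If no leaf is used, the return is $T/2$.
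The last term always lies in $[-3\epsilon,3\epsilon]$.
At $z=x$ it equals $3\epsilon$ for $v$ and $-3\epsilon$ for $v'$, and at $z=x_0$ it vanishes.

For any policy, the law of $z$ is the same in the two instances.
So its two expected returns sum to at most $T+\max\{2,6\epsilon\}=T+2$.
Playing $x$ in $P^v$ and $x_0$ in $P^{v'}$ shows that the two optimal returns sum to at least $T+2+3\epsilon$.
Every policy thus loses at least $3\epsilon/2$ in one of the instances.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\tau$ be the transcript of the exploration, including the learner's internal randomness.
It determines the output for every reward.
Draw $v$ uniformly from $\{-1,1\}^D$.
Let $\mu$ be the law of $(v,\tau)$ when the learner runs in $P^v$.
Let $\nu$ be the law when it runs, independently of $v$, in the MDP whose leaf transitions are all uniform.
We may assume that the number $K$ of episodes satisfies $\E_\mu K<\infty$.

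An episode uses at most one arm, and the divergence of an arm from uniform is
\[
\tfrac{1+\gamma}2\ln(1+\gamma)+\tfrac{1-\gamma}2\ln(1-\gamma)\le\gamma^2 .
\]
Whether episode $k$ is played is determined by the past, so the chain rule gives $\KL(\mu\|\nu)\le\gamma^2\sum_{k\ge1}\mu(K\ge k)=\gamma^2\,\E_\mu K$.

Let $E$ be the event that the learner stops and its outputs are $\epsilon$-optimal in $P^v$ for all rewards.
By assumption $\mu(E)\ge1/2$.
For fixed $\tau$, Lemma~\ref{lem:sep} shows that all $v$ with $(v,\tau)\in E$ lie in one Hamming ball of radius $D/4$.
Hoeffding's inequality then gives $\nu(E)\le e^{-D/8}$.
Lemma~\ref{lem:dv} with $f=(D/8)\mathbf 1_E$ yields
\[
D/16\le\ln2+\gamma^2\,\E_\mu K .
\]
Since $D\ge80$ and $\gamma\le48\epsilon/H$, we conclude that $\E_\mu K\ge D/(32\gamma^2)=\Omega(|S|^2|A|H^3/\epsilon^2)$.
The expected number of episodes is at least this large for some $v$.
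\end{proof}

\end{document}
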